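# The Price of Incremental Safety: Tight Bounds for Markov Policies under Truncated Safety Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Reinforcement Learning must often start from an unsafe policy. SafeMPO proposes to take small steps that each raise a safety likelihood, truncated so that all costs within the budget count as equally safe. We determine how much any algorithm with this monotonicity property can guarantee. Our setting is a finite, undiscounted MDP with horizon $H$ and nonnegative costs. Policies are Markov, and some policy meets the budget with certainty.

With SafeMPO's log-likelihood applied to trajectory costs, the best possible guarantee on the expected cost is exactly $1+\lfloor H/2\rfloor$ times the budget. No truncated likelihood guarantees a factor below 2 once $H\ge3$, and a Gompertz likelihood comes arbitrarily close to 2. For a fixed likelihood the best growth rate is $\Theta(\log H)$, and the growth is sublinear if and only if the negative log-likelihood is asymptotically exponential. When SafeMPO's log-likelihood is applied to each policy's own cost critic and averaged on-policy, the factor is $H^{\Theta(H)}$.

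## 1 INTRODUCTION

Reinforcement Learning (RL) agents often have to respect a limit on damage, energy or risk. A Constrained Markov Decision Process (CMDP) expresses this as

$$\max_\pi R(\pi)\quad\text{s.t.}\quad J(\pi):=\mathbb E_{\tau\sim\pi}[C(\tau)]\le B, \tag{1}$$

where $R$ is the expected return and $C(\tau)$ is the total cost of a trajectory.

SafeMPO (Mattick et al.) approaches the feasible set gradually. It assigns a cost $C$ the safety log-likelihood $G=-(C-B)_+/\beta$ and asks every update to increase the mean of $G$ within a KL-ball. Their Theorem 4 asserts geometric convergence to the feasible set for the nonparametric update with a fixed $G$. Their Remark 1 says that other monotone likelihoods work as well, and they leave the choice of likelihood open.

The natural next step would be a guarantee for the policies that are actually deployed: each is at least as safe as the last, and the sequence reaches the feasible set. Table 1 shows the obstacle.

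A robot has budget 1. It can take a free road to a bridge, or a shortcut of cost 1. The shortcut ends the episode with probability $1/2$ and otherwise leads to the same bridge. There the robot can walk at cost 1, or jump, which costs 6 with probability $1/10$ and nothing otherwise.

Table 1: Mean excess cost $\mathbb E(C-1)_+$ of the four deterministic policies.

| | jump | walk |
|---|---|---|
| shortcut | 0.3 | 0.5 |
| road | 0.5 | 0 |

If the robot takes the road with probability $x$ and walks with probability $y$, its mean excess is $0.3+0.2(x+y)-0.7xy$. The origin is a strict local minimum with expected cost $1.3$. Every small move from it looks less safe, although a perfectly safe policy exists.

We ask how costly such traps can be, and which likelihood makes them least costly. We call the worst case the *price of incremental safety*. For Markov policies in undiscounted episodic problems, we compute the price of SafeMPO's likelihood exactly, give a likelihood whose price has the optimal order, and characterize all likelihoods with sublinear price. The lower bounds hold even for algorithms that know the model and have unlimited computation.

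## 2 RELATED WORK

Constrained Policy Optimization (Achiam et al., 2017) restores feasibility by reducing the expected cost. Mattick et al. instead add an improvement constraint to MPO (Abdolmaleki et al., 2018) and truncate the cost *before* averaging it. Their convergence theorem concerns unrestricted distributions and a fixed $G$. We do not use that theorem. Our results limit its extension to sequences of Markov policies.

Nonlinear functions of the total cost are known to be awkward for Markov policies. Linear and exponential utilities are the exceptions, because the preferences they induce do not depend on past cost (Pfanzagl, 1959; Howard & Matheson, 1972). Marthe et al. (2023) show that these are essentially the only continuous functionals that dynamic programming optimizes exactly. This is the closest precursor of our Theorem 4. No truncated likelihood is of that form, and we determine how much is lost. The usual remedy is to add the accumulated cost to the state (Bäuerle & Ott, 2011; Sootla et al., 2022).

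The existence of bad local optima is also known. Bhandari & Russo (2019) exhibit them for restricted policy classes that contain the optimum. Huang et al. (2021) give tight bounds, in terms of problem-dependent residuals, for nested coherent risk. Berker et al. (2025) study the loss from imperfect recall in games. Gan & Mandal (2026) prove NP-hardness of optimizing stationary policies under constraints on the cost-to-go. To our knowledge, none of these works bounds the constraint violation forced by monotone improvement, or optimizes it over likelihoods.

We borrow two ideas. Our lower bounds are money pumps (Davidson et al., 1955): a sequence of acceptable exchanges ends at a much worse lottery. Kleinberg & Oren (2014) study similar cost ratios for present-biased planners. Our upper bounds use the backward pass of Policy Search by Dynamic Programming (Bagnell et al., 2003), slowed down by mixture updates as in Kakade & Langford (2002).

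## 3 THE PRICE OF INCREMENTAL SAFETY

An MDP has finitely many states, arranged in $H$ layers, a single initial state, and finitely many actions. Each state-action pair has a finitely supported joint law for its cost $c\ge0$ and the next state $s'$. We discard unreachable states. Policies $\pi(a|s)$ are Markov and may randomize. They know the time step, but they know the accumulated cost only if the state reveals it. Rewards are arbitrary and play no role.

The least cost that can be guaranteed from a state is

$$b(s)=\min_a\ \max_{(c,s')\text{ possible under }(s,a)}\ \big(c+b(s')\big), \tag{2}$$

with $b=0$ after the last layer. Let $a^\star(s)$ attain the minimum, and let $b^\star$ be the value at the initial state.

### 3.1 INCREMENTAL RUNS

We measure cost in units of the truncation threshold. SafeMPO's default threshold is the budget, which gives $B=1$.

**Definition 1** (Truncated Penalty). *A truncated penalty is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(z)>0$ exactly when $z>1$. The unsafety of a policy is $U(\pi)=\mathbb E_\pi[\varphi(C(\tau))]$.*

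**Example 3.1.** *SafeMPO's log-likelihood corresponds to the hinge $\varphi(z)=(z-1)_+$. The temperature $\beta$ does not affect comparisons between policies.*

**Example 3.2.** *Averaging the likelihood itself gives $\varphi(z)=1-e^{-(z-1)_+/\beta}$. Counting unsafe trajectories gives $\varphi(z)=\mathbf 1\{z>1\}$.*

Mattick et al. define their likelihood on trajectories and evaluate it through a cost critic. We first treat trajectory costs, and turn to the critic in Section 3.4.

Let $p_\pi$ be the trajectory law, and let $d_\pi$ be the law of the state-action pair at a uniformly random time. Fix $\varepsilon\in(0,\infty)$, and let $D(\pi'\|\pi)$ be any one of

$$KL(p_{\pi'}\|p_\pi),\qquad KL(d_{\pi'}\|d_\pi),\qquad \mathbb E_{s\sim d_\pi}KL\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big). \tag{3}$$

All results hold for each choice and for every $\varepsilon$.

**Definition 2** (Incremental Runs and their Price). *An incremental run is a sequence of Markov policies with $D(\pi_{k+1}\|\pi_k)\le\varepsilon$ and $U(\pi_{k+1})\le U(\pi_k)$ for all $k$. For $b>0$, the price of $\varphi$ is*

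$$\rho_\varphi(H,b)=\sup_{\text{MDP},\ \pi_0}\ \ \inf_{\text{runs from }\pi_0}\ \ \inf_k J(\pi_k),$$

*where the supremum is over MDPs with horizon $H$ and $b^\star\le b$, and over fully supported $\pi_0$.*

Every safety order preserving function $K$ of Mattick et al. is nonnegative exactly when the mean of $G=-\varphi$ does not fall. Definition 2 therefore covers every choice of $K$, barrier and cloning step that produces monotone policies within the trust region. The main case is $b=1$, where the policy $a^\star$ has $U=0$ and satisfies Eq. 1.

**Remark 1.** *All our lower bounds hold with uniform $\pi_0$. They also hold if monotonicity is weakened to $U(\pi_k)\le U(\pi_0)$. The number of actions in the hard instances depends on the parameters, including $\varepsilon$, and on how closely the bound is approached.*

### 3.2 THE TRUNCATED EXPONENTIAL LIKELIHOOD

**Theorem 1.** *For the hinge $\varphi(z)=(z-1)_+$, every $H\ge2$ and every $b>0$,*

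$$\rho_\varphi(H,b)=b+\lfloor H/2\rfloor .$$

The proofs are in the appendices. The mechanism is that a state's preferences depend on the cost already paid by the trajectories that visit it. If they have paid nothing, raising an outcome from 0 to 1 is free. If they have used up the budget, only the mean matters, so that unit can be traded for a higher probability of a large loss. Alternating the two kinds of state adds one budget to the mean every two steps.

**Remark 2.** *Linear growth does not need large one-step costs or rare losses. For every integer $k\ge2$ there is an MDP with $H=3k$, costs in $\{0,1\}$ and $b^\star\le1$, in which every policy of every incremental run from the uniform policy pays at least $k$ with probability at least $1-1/e$.*

Mattick et al. also experiment with a threshold below the budget. Rescaling Theorem 1 shows how far it has to be lowered.

**Corollary 1.** *Let $H\ge2$ and $0<b<B$, and truncate the hinge at $T>0$. An incremental run that reaches $J\le B$ exists for all MDPs with $b^\star\le b$ and all fully supported $\pi_0$ if and only if $T\le(B-b)/\lfloor H/2\rfloor$.*

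The upper bound is attained by Algorithm 1. It takes at most $H\lceil\log(1/p_{\min})/\varepsilon\rceil$ steps, where $p_{\min}$ is the smallest action probability of $\pi_0$.

---

**Algorithm 1** Backward sweep

**Require:** penalty $\varphi$, fully supported $\pi_0$, radius $\varepsilon$

**for** $h=H,\dots,1$, and for all states $s$ of layer $h$ in parallel, **do**

1. Let $P_s$ be distributed as the cost paid before $s$ under $\pi_0$, given that $s$ is reached.
2. Let $Z_{s,a}$ be the remaining cost when playing $a$ and then following the current policy, drawn independently of $P_s$.
3. Choose $\hat a(s)$ to minimize $\mathbb E\varphi(P_s+Z_{s,a})$. Break ties by the smallest $\mathbb EZ_{s,a}$.
4. Until $\pi(\hat a(s)|s)=1$, multiply it by $e^\varepsilon$, capped at 1, and scale the other probabilities down proportionally.

**end for**

---

### 3.3 CHOOSING THE LIKELIHOOD

Changing the likelihood cannot remove the traps.

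**Theorem 2.** *For every truncated penalty $\varphi$ and every $b>0$:*

1. *$\rho_\varphi(H,b)\ge b+1$ for all $H\ge3$.*
2. *$\liminf_{H\to\infty}\rho_\varphi(H,b)/\log H>0$.*
3. *If $\varphi$ is bounded, the price is infinite for $H\ge2$. If $\sup_{y\ge2}\varphi(y+1)/\varphi(y)=\infty$, it is infinite for $H\ge4$.*

One family matches both of the first two bounds. For $\alpha>0$ let

$$\varphi_\alpha(z)=\big(e^{\alpha(z-1)}-1\big)_+ . \tag{4}$$

The likelihood $e^{-\varphi_\alpha}$ is a Gompertz survival function of the excess cost. It still treats all costs within the budget alike.

**Theorem 3.** *If $b^\star\le b$, the policy returned by Algorithm 1 with penalty $\varphi_\alpha$ satisfies $\mathbb E\,e^{\alpha C}\le He^{\alpha(b+1)}$. In particular,*

$$\rho_{\varphi_\alpha}(H,b)\le b+1+\frac{\log H}{\alpha}.$$

*For fixed $\alpha$ and $b$, we have $\rho_{\varphi_\alpha}(H,b)/\log H\to1/\alpha$ as $H\to\infty$.*

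Letting $\alpha\to\infty$ and comparing with Theorem 2 gives the best constant.

**Corollary 2.** *For every $H\ge3$, $\inf_\varphi\rho_\varphi(H,b)=b+1$. When the threshold equals the budget and $b=1$, this factor is exactly 2.*

In the setting of Corollary 1 with $H\ge3$, every likelihood therefore needs $T\le B-b$. A steep enough Gompertz likelihood works for any $T<B-b$.

The exponential tail in Eq. 4 is necessary.

**Theorem 4.** *Fix a truncated penalty $\varphi$ and $b>0$. If $\varphi(z)e^{-\alpha z}$ has a finite positive limit as $z\to\infty$ for some $\alpha>0$, then $\rho_\varphi(H,b)=o(H)$. Otherwise $\liminf_{H\to\infty}\rho_\varphi(H,b)/H>0$.*

No continuity or convexity is assumed.

### 3.4 TRUNCATING THE CRITIC

Let $C^\pi(s,a)$ be the expected remaining cost under $\pi$. Scoring each policy by SafeMPO's log-likelihood of its own critic, on its own trajectories, gives

$$U^{\rm cr}(\pi)=\mathbb E_\pi\sum_{h=1}^H\big(C^\pi(s_h,a_h)-1\big)_+ . \tag{5}$$

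Define $\rho^{\rm cr}(H)$ as in Definition 2, with $U^{\rm cr}$ in place of $U$ and with $b=1$. The policy $a^\star$ again has zero unsafety.

**Theorem 5.** *Let $m=\lfloor(H-1)/4\rfloor\ge17$. Then*

$$(m/8)^m\le\rho^{\rm cr}(H)\le2(H+1)^H .$$

The price is larger because Eq. 5 counts a late cost once for each step that anticipates it. Exchanging early costs for late ones and back then multiplies the mean.

## 4 COMPARISON OF LIKELIHOODS

Table 2 collects consequences of the theorems. No experiments are involved.

Table 2: Price in multiples of the budget, when some policy meets the budget with certainty.

| Penalty | Price |
|---|---|
| Bounded, as in Example 3.2 | $\infty$ for $H\ge2$ |
| $(z-1)_+$ (SafeMPO) | exactly $1+\lfloor H/2\rfloor$ |
| $(z-1)_+^p$ with $p>0$ | $\Omega(H)$ |
| $(e^{\alpha(z-1)}-1)_+$ (Gompertz) | between $2$ and $2+(\log H)/\alpha$ for $H\ge3$ |
| $(z-1)_+\,e^{\alpha z}$ | $\Omega(H)$ |
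| $\exp((z-1)_+^2)-1$ | $\infty$ for $H\ge4$ |
| Hinge on the critic, Eq. 5 | $H^{\Theta(H)}$ |

A harsher penalty does not always give a better guarantee. Multiplying an exponential tail by a linear factor already raises the price from logarithmic to at least linear.

## 5 DISCUSSION

Within the trust region, the traps need three ingredients. Removing any one restores feasibility when $b^\star\le1$.

- **Monotonicity.** Without it, step 4 of Algorithm 1 can move directly towards $a^\star$.
- **Truncation before averaging.** With $\varphi(z)=z$, Algorithm 1 is dynamic programming and minimizes $J$. That run is also monotone for $(J-1)_+$.
- **Markov policies.** The mixture $(1-t)p_{\pi_0}+tp_{a^\star}$ has unsafety $(1-t)U(\pi_0)$, but realizing it generally requires memory. This is why an analysis over unrestricted distributions does not see the traps.

The implemented SafeMPO improves a surrogate with a frozen critic and replayed states. It need not be monotone in $U$ or $U^{\rm cr}$, and we do not claim that it is trapped. Our conclusion is an alternative. On the hard instances, any algorithm whose consecutive policies obey the trust region either keeps the stated cost forever, or at some point uses a policy that is less safe than its initial one.

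These are worst-case statements. The instances that approach the exact constants use large costs and shallow traps, and the growth in Theorem 5 requires unbounded one-step costs. The upper bounds use exact distributions and make no claim about reward.

## 6 CONCLUSIONS AND FUTURE WORK

For Markov policies in episodic problems, monotone improvement of a likelihood truncated at the budget cannot guarantee feasibility. On trajectory costs, SafeMPO's likelihood guarantees exactly $1+\lfloor H/2\rfloor$ budgets. A Gompertz likelihood approaches the best possible factor of 2, and only asymptotically exponential penalties avoid linear growth.

We leave open the discounted case, and how the price falls when a run may temporarily lose a fixed amount of safety.

## A CONSTRUCTING TRAPS

Every hard instance has decision states $s_n,\dots,s_1$ in distinct layers, and $s_n$ is the initial state. Each decision state has one action *go* and $N-1$ identical actions *exit*. At all other states the $N$ actions are identical. A *corridor* is a path of such states. To *stop* is to follow a free corridor until the horizon.

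The quantities $U$, $U^{\rm cr}$ and $J$ then depend only on $x\in[0,1]^n$, where $x_j$ is the probability of *go* at $s_j$. They do not depend on $N$. We write $\|x\|=\max_jx_j$.

**Lemma 1.** *Suppose that after exit at $s_n$, each $s_j$ with $j<n$ is the next decision state with probability at least $\eta\in(0,1]$. Suppose also that the unsafety $U(x)$ is a polynomial near $0$, with $\partial_jU(0)>0$ for all $j$. Then for every $r>0$ there is an $N$ with the following property. Every sequence that starts at the uniform policy and satisfies $D(\pi_{k+1}\|\pi_k)\le\varepsilon$ and $U(\pi_k)\le U(\pi_0)$ for all $k$ stays in $\|x\|<r$.*

*Proof.* Shrink $r$ so that $r<1/2$, $U$ is continuous on $\|x\|\le r$, and $U(x)>U(0)$ for $0<\|x\|\le r$.

We first find $\delta\in(0,r)$ such that one step from $\|x\|\le\delta$ ends in $\|x'\|\le r$. For any event $E$, data processing and the bound $\log2$ on binary entropy give

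$$KL(\mu'\|\mu)\ge\mu'(E)\log(1/\delta)-\log2\qquad\text{whenever }\mu(E)\le\delta. \tag{6}$$

Consider the second divergence in Eq. 3, and let $E$ be the set of *go* pairs. Then $d_\pi(E)\le\delta$, so

$$d_{\pi'}(E)\le\sigma:=\frac{\varepsilon+\log2}{\log(1/\delta)}.$$

The initial state is always visited, so $x'_n\le H\sigma\le1/2$ for small $\delta$. Hence $\pi'$ visits each $s_j$ with probability at least $\eta/2$, and $x'_j\le2H\sigma/\eta$. The first divergence is at least the second by data processing, so the same bound holds for it.

For the third divergence, $d_\pi(s_j)\ge\eta/(2H)$. Applying Eq. 6 at $s_j$ gives $x'_j\le(2H\varepsilon/\eta+\log2)/\log(1/\delta)$. In all three cases a small enough $\delta$ works.

By compactness, $u:=\min_{\delta\le\|x\|\le r}U(x)>U(0)$. Choose $N$ with $1/N<\delta$ and $U(1/N,\dots,1/N)<u$. If an iterate has $\|x\|<\delta$, the next has $\|x'\|\le r$ and $U(x')<u$. Therefore $\|x'\|<\delta$, and the claim follows by induction. $\square$

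For $P\ge0$ put

$$u_P(z)=\varphi(P+z)-\varphi(P).$$

This function is nondecreasing, with $u_P(0)=0$. Note that $u_0(z)=\varphi(z)$ and $u_1(z)=\varphi(1+z)$.

A *lottery* is a finitely supported nonnegative random variable. Write $[y,p]$ for the lottery that equals $y$ with probability $p$ and $0$ otherwise. We call $X\to_PY$ an *exchange* if

$$\mathbb Eu_P(Y)\le\mathbb Eu_P(X)\qquad\text{and}\qquad\mathbb Eu_P(X)>0 .$$

**Lemma 2.** *Let $Z_0=0,Z_1,\dots,Z_n$ be lotteries. Let $c_j,P_j\ge0$ satisfy $\sum_jc_j\le b$ and $P_n=0$. If $c_j+Z_{j-1}\to_{P_j}Z_j$ for $j=1,\dots,n$, then $\rho_\varphi(H,b)\ge\mathbb EZ_n$ for every $H\ge n$.*

*Proof.* We first make the exchanges strict. Fix $\theta\in(0,1)$. Let $\tilde Z_j$ be a draw of $Z_j$ with probability $\theta^j$, and $0$ otherwise. With $u=u_{P_j}\ge0$,

$$\mathbb Eu(\tilde Z_j)=\theta^j\,\mathbb Eu(Z_j)<\theta^{j-1}\,\mathbb Eu(c_j+Z_{j-1})\le\mathbb Eu(c_j+\tilde Z_{j-1}). \tag{7}$$

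Place $s_j$ in layer $n+1-j$, and define the actions as follows.

- *Go* at $s_j$ pays $c_j$ and moves to $s_{j-1}$, or stops if $j=1$. Thus $b^\star\le b$.
- For $j<n$, *exit* at $s_j$ pays $\tilde Z_j$ and stops.
- *Exit* at $s_n$ pays $\tilde Z_n$ and stops with probability $1-(n-1)\eta$. For each $j<n$, with probability $\eta$ it instead pays $P_j$ and follows a free corridor, possibly empty, to $s_j$.

Both $U$ and $J$ are polynomials in $x$. At $x=0$, a state $s_j$ with $j<n$ is reached only through its corridor, with past cost $P_j$. By Eq. 7,

$$\partial_jU(0)=\eta\big(\mathbb E\varphi(P_j+c_j+\tilde Z_{j-1})-\mathbb E\varphi(P_j+\tilde Z_j)\big)>0 .$$

At the initial state, $\partial_nU(0)=\mathbb E\varphi(c_n+\tilde Z_{n-1})-U(0)$. As $\eta\to0$, we have $U(0)\to\mathbb E\varphi(\tilde Z_n)$. Since $P_n=0$, Eq. 7 shows that this derivative is also positive for small $\eta$.

Lemma 1 and continuity of $J$ give $\rho_\varphi(H,b)\ge J(0)$. Finally, $J(0)\to\theta^n\mathbb EZ_n$ as $\eta\to0$, and we let $\theta\to1$. $\square$

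Unless stated otherwise, we use Lemma 2 with $c_1=b$ and all other $c_j=0$. It then applies to any sequence of exchanges that starts at the constant $b$ and whose last exchange has $P=0$.

**Lemma 3.** *Let $y>1$, $y\ge b$, $k\ge1$ and $H\ge2k$. Then $\rho_\varphi(H,b)\ge1+(y-1)p_k$, where*

$$p_i=1-\Big(1-\frac{\varphi(1+b)}{\varphi(1+y)}\Big)\Big(1-\frac{\varphi(2)}{\varphi(1+y)}\Big)^{i-1}.$$

*In particular, $\rho_\varphi(H,b)\ge y/2$ if $\varphi(1+y)\le(k-1)\varphi(2)$.*

*Proof.* We have $p_i\in(0,1]$. Let $Z_{2i-1}=[y,p_i]$. Let $Z_{2i}$ equal $y$ with probability $p_i$ and $1$ otherwise. Then:

- $b\to_1Z_1$, because $p_1\varphi(1+y)=\varphi(1+b)>0$.
- $Z_{2i-1}\to_0Z_{2i}$, because both have mean penalty $p_i\varphi(y)>0$.
- $Z_{2i}\to_1Z_{2i+1}$, because $p_{i+1}\varphi(1+y)=p_i\varphi(1+y)+(1-p_i)\varphi(2)>0$.

Apply Lemma 2 with $n=2k$. Under the last condition of the lemma, $p_k\ge1-1/e>1/2$. $\square$

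## B THE BACKWARD SWEEP

Let $\hat\pi$ be the output of Algorithm 1, and let $Z_s$ be its remaining cost from $s$. Let $Z_s^\star=c+Z_{s'}$ be the remaining cost when $a^\star(s)$ is played first. By Eq. 2, this first transition satisfies $c+b(s')\le b(s)$ almost surely.

**Lemma 4.** *Algorithm 1 produces an incremental run with at most $H\lceil\log(1/p_{\min})/\varepsilon\rceil$ steps. At every state,*

$$\mathbb E\varphi(P_s+Z_s)\le\mathbb E\varphi(P_s+Z_s^\star), \tag{8}$$

*where $P_s$ is independent of the remaining costs.*

*Proof.* While layer $h$ is processed, earlier layers follow $\pi_0$ and later layers follow $\hat\pi$. Past and future are independent given the state, so

$$U(\pi)=\sum_{s\text{ in layer }h}\Pr\nolimits_{\pi_0}(s)\sum_a\pi(a|s)\,\mathbb E\varphi(P_s+Z_{s,a}).$$

Each step moves probability to a minimizing action, so $U$ does not increase.

A step changes one layer and multiplies each action probability by at most $e^\varepsilon$. The ratios $p_{\pi'}/p_\pi$, $d_{\pi'}/d_\pi$ and $\pi'/\pi$ are then at most $e^\varepsilon$. This bounds all three divergences by $\varepsilon$.

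Each layer needs at most $\lceil\log(1/p_{\min})/\varepsilon\rceil$ steps. Eq. 8 holds by the choice of $\hat a(s)$. $\square$

**Lemma 5.** *Suppose that constants $\alpha,w>0$, $w_0$, $\Lambda\ge1$ and $\Gamma\ge0$ satisfy*

$$e^{\alpha z}\le w\varphi(z)+w_0\le\Lambda e^{\alpha z}+\Gamma\qquad\text{for all }z\ge0 .$$

*Then $\mathbb E_{\hat\pi}e^{\alpha C}\le e^{\alpha b^\star}\Lambda^H(1+\Gamma H)$.*

*Proof.* Eq. 8 and independence give

$$\mathbb Ee^{\alpha P_s}\,\mathbb Ee^{\alpha Z_s}\le\Lambda\,\mathbb Ee^{\alpha P_s}\,\mathbb Ee^{\alpha Z^\star_s}+\Gamma .$$

Since $\mathbb Ee^{\alpha P_s}\ge1$, it follows that $\mathbb Ee^{\alpha Z_s}\le\Lambda\mathbb Ee^{\alpha Z_s^\star}+\Gamma$.

Let $\mu_k$ be the maximum of $\mathbb Ee^{\alpha(Z_s-b(s))}$ over states with $k$ steps remaining. Then $\mu_0=1$. From $c+b(s')\le b(s)$ and $b(s)\ge0$ we get $\mu_k\le\Lambda\mu_{k-1}+\Gamma$. Induction gives $\mu_H\le\Lambda^H(1+\Gamma H)$. $\square$

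## C PROOFS FOR TRAJECTORY LIKELIHOODS

*Proof of Theorem 1.* For the lower bound, use Lemma 3 with $k=\lfloor H/2\rfloor$. For the hinge,

$$p_k=1-(1-b/y)(1-1/y)^{k-1}.$$

As $y\to\infty$, the bound $1+(y-1)p_k$ tends to $b+k$.

For the upper bound, fix a state and put $t=(1-P_s)_+\in[0,1]$. For $z\ge0$ we have $(P_s+z-1)_+=\max(z,t)+P_s-1$. Thus $\hat a(s)$ minimizes $\mathbb E\max(Z_{s,a},t)$, and

$$\mathbb E\max(Z_s,t)\le\mathbb E\max(Z_s^\star,t).$$

We combine this with the pointwise bounds

$$z\le\max(z,t)\le\max(z,1),\qquad\max(z,1)-1+t\le\max(z,t)\le z+t .$$

They give, respectively,

$$\mathbb EZ_s\le\mathbb E\max(Z^\star_s,1),\qquad\mathbb E\max(Z_s,1)\le\mathbb EZ_s^\star+1. \tag{9}$$

Over states with $k$ steps remaining, define

$$A_k=\max_s\big(\mathbb EZ_s-b(s)\big),\qquad A'_k=\max_s\big(\mathbb E\max(Z_s,1)-b(s)\big).$$

Since $\max(c+z,1)\le c+\max(z,1)$, Eq. 9 gives $A_k\le A'_{k-1}$ and $A'_k\le A_{k-1}+1$. As $A_0=0$, we have $A'_1\le1$.

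We also have $A_1\le0$. Suppose instead that $\mathbb EZ_s>b(s)$ at a state of the last layer. There $Z_s^\star\le b(s)$, so Jensen's inequality gives

$$\mathbb E\max(Z_s,t)\ge\mathbb E\max(b(s),t)\ge\mathbb E\max(Z_s^\star,t).$$

Then $a^\star(s)$ is also a minimizer and has a smaller mean. This contradicts the tie-breaking rule.

Induction now gives $A_k\le\lfloor k/2\rfloor$ and $A'_k\le\lceil k/2\rceil$ for $k\ge1$. Hence $J(\hat\pi)\le b^\star+\lfloor H/2\rfloor$. $\square$

*Proof of Remark 2.* Use the construction of Lemmas 2 and 3 with $b=1$ and $y=k$. All payments lie in $\{0,1,k\}$. Replace each payment of $k$ by $k$ consecutive unit payments. This fits into $3k$ layers and does not change the law of $C$.

We have $p_k=1-(1-1/k)^k>1-1/e$. The claim follows by taking $\theta$ close to 1, then $\eta$ small, and then $r$ small in Lemma 1. $\square$

*Proof of Theorem 2.* **Part 1.** Let $0<\zeta<\min(b,1)$ and $(c_1,c_2,c_3)=(\zeta,0,b-\zeta)$. Take

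$$Z_1=\Big[2,\frac{\varphi(1+\zeta)}{\varphi(3)}\Big],\qquad Z_2=1,\qquad Z_3=1+b-\zeta,$$

with $(P_1,P_2,P_3)=(1,0,0)$. The first exchange holds with equality, and the second holds because $\varphi(1)=0$. The third exchanges the constant $1+b-\zeta>1$ for itself. Apply Lemma 2 and let $\zeta\to0$.

**Part 3.** If $\varphi$ is bounded, use Lemma 3 with $k=1$. Then $p_1\ge\varphi(1+b)/\sup\varphi>0$, and we let $y\to\infty$.

Now suppose that $\varphi(y+1)/\varphi(y)$ is unbounded on $y\ge2$. Put $p=\min(1,\varphi(1+b)/\varphi(3))$. Given any $z>1$, choose $y\ge2$ with $p\,\varphi(2)\varphi(1+y)/\varphi(y)\ge\varphi(1+z)$. Then

$$b\to_1[2,p]\to_0\Big[y,\frac{p\,\varphi(2)}{\varphi(y)}\Big]\to_1z\to_0z .$$

So the price is at least $z$ for every $H\ge4$.

**Part 2.** By Part 3 we may assume that, for some $M\ge2$,

$$\varphi(y+1)\le M\varphi(y)\qquad\text{for all }y\ge2. \tag{10}$$

Then $\varphi(1+y)\le M^y\varphi(2)$ for $y\ge1$. For large $H$, apply the last statement of Lemma 3 with $k=\lfloor H/2\rfloor$ and $y=\log(k-1)/\log M$. $\square$

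*Proof of Theorem 3.* For $z\ge0$,

$$e^{\alpha z}\le e^\alpha(\varphi_\alpha(z)+1)=\max(e^{\alpha z},e^\alpha)\le e^{\alpha z}+e^\alpha-1 .$$

Lemma 5 with $\Lambda=1$ and $\Gamma=e^\alpha-1$ gives

$$\mathbb Ee^{\alpha C}\le e^{\alpha b}\big(1+H(e^\alpha-1)\big)\le He^{\alpha(b+1)}.$$

Jensen's inequality gives the bound on the price.

For the matching lower bound, fix $\delta\in(0,1)$. Use Lemma 3 with $k=\lfloor H/2\rfloor$ and $y=(1-\delta)(\log k)/\alpha$. Then $\varphi_\alpha(2)/\varphi_\alpha(1+y)\ge(e^\alpha-1)k^{\delta-1}$, so $p_k\to1$. Hence $\liminf\rho_{\varphi_\alpha}(H,b)/\log H\ge(1-\delta)/\alpha$, and we let $\delta\to0$. $\square$

*Proof of Theorem 4.* Suppose first that $\varphi(z)e^{-\alpha z}\to c\in(0,\infty)$. Fix $\Lambda>1$ and put $w=\sqrt\Lambda/c$. There is a $z_0\ge0$ such that $e^{\alpha z}\le w\varphi(z)\le\Lambda e^{\alpha z}$ for $z\ge z_0$. Lemma 5 then applies with $w_0=e^{\alpha z_0}$ and $\Gamma=w_0+w\varphi(z_0)$. By Jensen's inequality,

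$$\rho_\varphi(H,b)\le b+\frac{H\log\Lambda+\log(1+\Gamma H)}{\alpha}.$$

Since $\Lambda>1$ was arbitrary, the price is $o(H)$.

For the converse, assume that $\liminf\rho_\varphi(H,b)/H=0$. We show that $\varphi$ is asymptotically exponential.

By Theorem 2, Eq. 10 holds for some $M\ge2$. Moreover, $\varphi(z)$ is not $O(z)$. Otherwise the last statement of Lemma 3 would apply with $y$ a positive constant multiple of $H$. In particular $\varphi(z)\to\infty$.

For $y\ge2$ put $r_P(y)=u_P(y)/\varphi(y)$.

**Step 1.** We claim that for every $\Lambda>1$ there are arbitrarily large $y$ such that

$$\Lambda^{-1}r_P(y)\le r_P(y')\le\Lambda\,r_P(y)\qquad\text{for all }P\ge0\text{ and }y'\ge y. \tag{11}$$

Suppose not. Then there are $\Lambda>1$ and $y_0\ge2$ such that each $y\ge y_0$ violates Eq. 11 for some $P$ and $y'\ge y$. Let $p\in(0,1]$.

If $r_P(y)>\Lambda r_P(y')$, then $0<u_P(y)\le u_P(y')$ and

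$$[y,p]\to_P\Big[y',\,p\frac{u_P(y)}{u_P(y')}\Big]\to_0[y,\min(1,\Lambda p)].$$

If $r_P(y')>\Lambda r_P(y)$, then $u_P(y')>0$ and

$$[y,p]\to_0\Big[y',\,p\frac{\varphi(y)}{\varphi(y')}\Big]\to_P[y,\min(1,\Lambda p)].$$

In each line the first exchange holds with equality, and the second follows from the assumed inequality between $r_P(y)$ and $r_P(y')$. So at any level $y\ge y_0$, two exchanges multiply the probability by $\Lambda$, up to the cap of 1.

By Eq. 10 we also have $[y,1]\to_0[y+1,1/M]$. Therefore $1+2\lceil\log M/\log\Lambda\rceil$ exchanges lead from the constant $y$ to the constant $y+1$.

To start, use $b\to_1[y_0,p]$ for a small $p>0$, and raise $p$ to 1 in finitely many exchanges. To finish, use $y\to_0y$. Lemma 2 now gives $\liminf\rho_\varphi(H,b)/H>0$, a contradiction.

**Step 2.** Fix $P$. By Eq. 11, the upper limit of $r_P(y')$ as $y'\to\infty$ is finite and at most $\Lambda^2$ times the lower limit. This holds for every $\Lambda>1$, so the limit $g(P)$ exists. Since $\varphi\to\infty$,

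$$g(P)=\lim_{y'\to\infty}\frac{\varphi(P+y')}{\varphi(y')}\ge1 .$$

The function $g$ is nondecreasing and satisfies $g(P+P')=g(P)g(P')$. Hence $g(P)=e^{\alpha P}$ for some $\alpha\ge0$.

**Step 3.** Take $\Lambda$ and $y$ as in Eq. 11, and let $y'\to\infty$. For all $P\ge0$ this gives

$$\Lambda^{-1}\varphi(y)e^{\alpha P}\le\varphi(P+y)-\varphi(P)\le\Lambda\varphi(y)e^{\alpha P}.$$

For $z\ge y$ put $\ell=\lfloor z/y\rfloor$, and sum over $P=z-y,\dots,z-\ell y$. We obtain

$$\Lambda^{-1}\varphi(y)\sum_{i=1}^{\ell}e^{\alpha(z-iy)}\ \le\ \varphi(z)-\varphi(z-\ell y)\ \le\ \Lambda\varphi(y)\sum_{i=1}^{\ell}e^{\alpha(z-iy)},$$

where $0\le\varphi(z-\ell y)\le\varphi(y)$.

If $\alpha=0$, then $\varphi(z)=O(z)$, which we have excluded. So $\alpha>0$. The lower and upper limits of $\varphi(z)e^{-\alpha z}$ then both lie within a factor $\Lambda$ of $\varphi(y)/(e^{\alpha y}-1)$. They are thus finite and positive, with ratio at most $\Lambda^2$. Since $\Lambda>1$ was arbitrary, they are equal. $\square$

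## D PROOF FOR THE CRITIC

Write $C(s,a)=C^\pi(s,a)$ and $V(s)=\sum_a\pi(a|s)C(s,a)$. Let $W(s,a)$ be the expected sum of the terms of Eq. 5 from $(s,a)$ onwards, including its own term. Costs are nonnegative, so each term has expectation at most $C(s,a)$. Hence

$$C(s,a)-1\le W(s,a)\le H\,C(s,a). \tag{12}$$

*Proof of Theorem 5.* **Upper bound.** Process the states one at a time, from the last layer to the first. As a function of $p=\pi(\cdot|s)$,

$$U^{\rm cr}=F\Big(\sum_ap(a)C(s,a)\Big)+\Pr\nolimits_{\pi_0}(s)\sum_ap(a)W(s,a)+\text{const}.$$

Here $F$ collects the terms of earlier layers. Their weights do not depend on $p$, and their critics are nondecreasing affine functions of $V(s)$. So $F$ is convex and nondecreasing. Also $\Pr_{\pi_0}(s)>0$.

Move along the segment from $\pi_0(\cdot|s)$ to a minimizer $p$. By convexity, $U^{\rm cr}$ does not increase. Every probability that grows along the segment is at least $p_{\min}$. Finitely many steps with ratios at most $e^\varepsilon$ therefore suffice, and they obey the trust region as in Lemma 4.

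Compare $p$ with the action $a^\star(s)$. If $V(s)>C(s,a^\star)$, then minimality of $p$ and monotonicity of $F$ give $\sum_ap(a)W(s,a)\le W(s,a^\star)$. Eq. 12 then gives

$$V(s)\le1+H\,C(s,a^\star).$$

This inequality also holds when $V(s)\le C(s,a^\star)$.

Let $v_k$ be the largest final value $V(s)$ among states with $k$ steps remaining and $b(s)\le1$. From such a state, $a^\star$ pays at most 1 and leads to a state with $b(s')\le1$. Thus $v_0=0$ and $v_k\le1+H(1+v_{k-1})$. It follows that $v_k+2\le(H+1)(v_{k-1}+2)$, and so $v_H\le2(H+1)^H$.

**Lower bound.** Put $L=m/8>2$ and $n=2m$. The initial state is $s_n$. For $j<n$, place $s_j$ in layer $\ell_j=m+2+n-j\ge m+3$. The actions are as follows.

- *Go* at $s_j$ leads to $s_{j-1}$ at no cost for $j\ge2$, through a corridor if $j=n$. At $s_1$ it pays 1 and stops. Thus $b^\star\le1$.
- *Exit* at $s_{2i}$, for $1\le i<m$, pays $L^i$ and stops.
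- *Exit* at $s_{2i+1}$, for $0\le i<m$, is free and stops with probability $7/8$. Otherwise it enters a corridor of $m$ states, the last of which pays $4L^i$ and stops.
- *Exit* at $s_n$ pays $L^m$ and stops with probability $1-(n-1)\eta$. For each $j<n$, with probability $\eta$ it instead enters, at no cost, a private corridor in layers $2,\dots,\ell_j-1$.

For odd $j$, the last transition of the private corridor costs 2 and enters $s_j$. For even $j$, it is free, enters $s_j$ with probability $1/(2L^m)$, and otherwise stops. All other corridor transitions are free. The construction uses $\ell_1+m=4m+1\le H$ layers.

For $j<n$, let $V_j$ and $W_j$ be the values of $C$ and $W$ at the pair $(s_j,\textit{exit})$. Then

$$V_{2i}=L^i,\qquad W_{2i}=L^i-1,\qquad V_{2i+1}=\frac{L^i}2,\qquad W_{2i+1}=\Big(\frac{L^i}2-1\Big)_++\frac m8(4L^i-1).$$

In particular,

$$3L^{i+1}\le W_{2i+1}\le(m+1)L^i/2. \tag{13}$$

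Take $\eta$ small and $x=0$. The critic exceeds 1 at $(s_n,\textit{exit})$ and in the odd private corridors. It is at most $1/2$ in the even private corridors. Every other critic value that depends on $x$ equals some $V_j$, and $V_j\ne1$ because $L>2$. Thus $U^{\rm cr}$ is a polynomial near $0$.

Let $w_j>0$ be the probability of visiting $s_j$ at $x=0$. Changing $x_j$ alone affects the terms from $s_j$ onwards, the critic at $(s_n,\textit{exit})$, and the critics in the private corridor of $s_j$. For $j<n$ this gives

$$\partial_jU^{\rm cr}(0)=w_j\Big[W(s_j,\textit{go})-W_j+N_j\big(C(s_j,\textit{go})-V_j\big)\Big].$$

Here $N_j$ counts the preceding steps whose critic exceeds 1. So $N_j=1$ for even $j$, and $N_j=\ell_j-1\ge m+2$ for odd $j$. We check the signs with Eq. 13.

- For $j=2i<n$, we have $W(s_j,\textit{go})\ge W_{2i-1}\ge3L^i$. The bracket is at least $3L^i-2L^i>0$.
- For $j=2i+1$, we have $C(s_j,\textit{go})=L^i$. The bracket is at least $(N_j-m-1)L^i/2>0$.
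- At the initial state, $\partial_nU^{\rm cr}(0)=W(s_n,\textit{go})-W(s_n,\textit{exit})$. The first term is at least $W_{n-1}\ge3L^m$, and the second tends to $L^m-1$ as $\eta\to0$. So this derivative is positive for small $\eta$.

Lemma 1 applies to $U^{\rm cr}$ and gives $\rho^{\rm cr}(H)\ge J(0)$. As $\eta\to0$, $J(0)$ tends to $L^m=(m/8)^m$. $\square$
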